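\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\bm{K}}
\newcommand{\tK}{\widetilde{\bm{K}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hN}{{}^{N}\!}

\begin{document}
\title{Distribution-free distance multivariance of random vectors -- Hodges--Lehmann bounds and a high-dimensional Chernoff--Savage theorem under additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance covariance and distance multivariance become distribution-free if each random vector is first transported to a fixed reference distribution. We bound the efficiency lost in this step. The alternatives are weak dependent signals, taking finitely many values, in additive noise with finite Fisher information and finite first moment. For bounded reference densities with bounded support, the Pitman efficiency relative to the original test has a positive lower bound at every level and power. The bound is uniform over all such signals and noise distributions of given dimensions. For the componentwise copula version the corresponding infimum is zero as soon as one vector has dimension at least two.

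For normal and truncated normal references we obtain dimension-free bounds in two settings: the noise is isotropic, or a signal with scalar covariance matrix is measured twice with the same noise distribution, which needs no symmetry. In both settings the worst-case Pitman efficiency is asymptotically at least one, at every level and power, as the dimensions grow and the truncated mass vanishes. The sample size tends to infinity first. The constant one cannot be improved.
\end{abstract}

\noindent\textit{2020 MSC:} Primary 62H15, Secondary 62G10, 62G20, 62H20

\section{Introduction}

Distance covariance \cite{SRB} and its extension to several random vectors, distance multivariance \cite{BKS}, detect general forms of dependence. Their null distributions depend on the marginals. B\"ottcher \cite{Boe} therefore applies the distributional transform to every component before computing the statistic. That paper leaves two issues open. For multivariate marginals the null distribution still depends on the copula within each vector, so it cannot be precomputed. Moreover, in the simulations the transform sometimes increases and sometimes decreases the power, and there is no bound on the possible loss.

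The first issue is resolved by transforming each vector as a whole, using the optimal transport ranks of \cite{CGHH,HBCM}. This was done for distance covariance in \cite{DS,SDH,SHDH} and for joint independence in \cite{NB}. We address the second issue.

The classical answers concern linear rank statistics under shift alternatives. Relative to the $t$-test, Wilcoxon's test has efficiency at least $0.864$ \cite{HL}, and the normal scores test has efficiency at least one \cite{CS}. Multivariate analogues, with the tests of Hotelling and Wilks as benchmarks, hold for elliptical or independent component distributions \cite{HP,DBS,SDHH}. See \cite{DJLX} for a bound relative to least squares in regression. For tests of distance covariance type the limits are infinite Gaussian quadratic forms. Local power curves of related tests are computed for particular alternatives in \cite{GQR}, and \cite{SHDH,DBS} show that the transport versions have nontrivial local power for each fixed distribution. As noted in \cite[Section 1.1.3]{DBS} for the two-sample problem, the efficiency relative to the original test then depends on the level and the power, which makes lower bounds difficult. For random vectors we know of no bound which is uniform over the distribution.

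We consider observations $X_i=\xi_i+\tau Z_i$, $i=1,\dots,n$, with $\tau\to0$. The dependent signals $Z_i$ take finitely many values. The independent noise vectors $\xi_i$ have finite Fisher information and finite first moment. This is a vector form of the alternatives of H\'ajek and \v{S}id\'ak \cite{HS}, and a local form of the perturbed Bernstein coins in \cite[Section 5]{Boe}. For these alternatives we prove the following, at every fixed level and power.
\begin{itemize}
\item The copula version of \cite{Boe} can be arbitrarily inefficient once one marginal is multivariate (Theorem \ref{thm:cop}).
\item The transport version with bounded, boundedly supported reference densities loses at most a constant factor, whatever the noise and the signal (Theorem \ref{thm:HL}). The factor depends on the level, the power and the references. This covers the uniform distribution on the cube used in \cite{DS}.
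\item For (truncated) normal references the factor does not depend on the dimensions, provided the model is \emph{balanced}. This means that the noise is isotropic, or that there are two identically distributed noise vectors and the signals have a scalar cross-covariance matrix. As the dimensions grow and the truncated mass vanishes, the worst-case loss over balanced models disappears (Theorem \ref{thm:CS}).
\end{itemize}
A normal distribution truncated to a large ball falls under both positive results. All efficiencies are limits in the sample size at fixed dimension. Nothing is claimed for small samples in high dimension, where transport ranks can perform poorly \cite{GSBG}.

The proofs rest on two inequalities which need no symmetry. The first bounds the Hessian of a transport potential from below by the densities of the one-dimensional projections. The second bounds the spectrum of the distance kernel from below by the shape of a random triangle.

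Section \ref{sec:con} introduces the tests and their local limits. Sections \ref{sec:fix} and \ref{sec:dim} contain the main results, and Section \ref{sec:sum} lists open questions. The longer proofs are in Section \ref{sec:tech}.

\section{Construction and comparison of the dependence measures}\label{sec:con}

Throughout, $\gamma=\gamma_d$ is the standard normal density on $\R^d$ and $\Phi$ is the univariate standard normal distribution function. We write $\E_\theta$ for the average over a uniformly distributed unit vector $\theta\in\R^d$, and $c_d:=1/\E_\theta|\theta_1|$.

\subsection{The transport transform}

A \emph{reference density} is a probability density $\nu$ on $\R^d$ such that
\begin{equation}\label{eq:ref}
p\,\nu\le\gamma\qquad\text{for some }p\in(0,1].
\end{equation}
Every bounded density with bounded support qualifies. So does $\gamma^{(p)}$, the standard normal density conditioned on the centred ball of probability $p$. We set $\gamma^{(1)}:=\gamma$.

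Let $X$ have an absolutely continuous distribution $F$. By McCann's theorem \cite{Mc95} there is a convex function $\varphi$ such that $\nabla\varphi(X)$ has density $\nu$. The map $\nabla\varphi$ is $F$-almost surely unique, and the law of $(X,\nabla\varphi(X))$ is the only coupling of $F$ and $\nu$ with cyclically monotone support. For $d=1$ and $\nu$ uniform on $[0,1]$ this map is the distributional transform.

For the sample version, draw independent $U^{(1)},\dots,U^{(N)}$ from $\nu$. Choose $\pi$ uniformly among the permutations minimizing $\sum_k|X^{(k)}-U^{(\pi(k))}|^2$, and replace $X^{(k)}$ by $U^{(\pi(k))}$. If the data are i.i.d., then by exchangeability $\pi$ is uniformly distributed given the $U^{(k)}$. Hence the transformed sample is exactly an i.i.d.\ sample from $\nu$, cf.\ \cite{DS}.

\subsection{Three versions of distance multivariance}

Let $n\ge2$. For points $y_i^{(k)}\in\R^{d_i}$ the squared sample distance multivariance is
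\[
\hN M^2=\frac1{N^2}\sum_{j,k=1}^N\prod_{i=1}^n\Psi_i(j,k),
\]
where $\Psi_i$ is the doubly centred version of the matrix $(-|y_i^{(j)}-y_i^{(k)}|)_{j,k}$. For $n=2$ it is the squared sample distance covariance. We compare three choices of the points.
\begin{itemize}
\item The \emph{original version} uses the data.
\item The \emph{copula version} \cite{Boe} replaces each component by $(\text{rank}-1+\text{uniform})/N$, with independent uniform variables on $[0,1]$.
\item The \emph{transport version} transforms the sample of each $X_i$ as above, with reference $\nu_i$ and independent draws. Its exact null distribution depends only on $N$ and the references.
\end{itemize}
The corresponding population maps $T$ are the identity, the vector of marginal distribution functions, and $\nabla\varphi$. Each is injective on a set of full $F$-measure.

Write $|y|=\int(1-\cos\omega\cdot y)\,\rho(d\omega)$, where $\rho$ has a density proportional to $|\omega|^{-d-1}$. Regard $L^2(\rho)$ as a real Hilbert space and let $\chi(y)$ be its element $\omega\mapsto\ee^{\ii\omega\cdot y}-1$. Then
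\[
\langle\chi(y),\chi(y')\rangle=|y|+|y'|-|y-y'|.
\]
For $Y=T(X)$ with $\E|Y|<\infty$ define on $L^2(F)$
\[
Ag:=\E\big[g(X)(\chi(Y)-\E\chi(Y))\big],\qquad K:=A^*A .
\]
The kernel of $K$ is the doubly centred version of $-|T(x)-T(x')|$. Its trace is $\E|Y-Y'|$, where primes denote independent copies. Let $\lambda$ be its largest eigenvalue and $\|K\|_2$ its Hilbert--Schmidt norm. Both depend only on the law of $Y$, since $AA^*$ is the covariance operator of $\chi(Y)$. For centred $g$,
\begin{equation}\label{eq:form}
\langle g,Kg\rangle=\int\big|\E[g(X)\ee^{\ii\omega\cdot Y}]\big|^2\rho(d\omega),
\end{equation}
which is positive unless $g=0$.

For bounded $u:\R^d\to\R$ let $[u]$ be the smallest constant with $|\int u\,dm|\le[u]\,\|\hat m\|_{L^2(\rho)}$ for all finite signed measures $m$ of total mass zero with $\int|y|^{1/2}d|m|<\infty$. Here $\hat m$ is the Fourier transform. For centred $g$ we get from \eqref{eq:form}
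\begin{equation}\label{eq:dual}
\big(\E[g(X)u(Y)]\big)^2\le[u]^2\langle g,Kg\rangle,\qquad \Var u(Y)\le\lambda\,[u]^2 .
\end{equation}
The second inequality follows from the first with $g=u\circ T-\E u(Y)$. By Fourier inversion and Cauchy--Schwarz, $[u]<\infty$ for Schwartz functions. By scaling, $[u((\cdot-y)/L)]^2=[u]^2/L$.

\subsection{Local alternatives and Pitman efficiency}

Let $\F_d$ be the class of distributions on $\R^d$ with finite first moment and a density $f$ such that $\sqrt f\in H^1(\R^d)$. The score $s:=-\nabla f/f$ is then centred and square integrable, and its components are linearly independent. Put $s_v:=v\cdot s$.

A \emph{model} consists of independent noise vectors $\xi_i\sim F_i\in\F_{d_i}$ and a centred signal $(Z_1,\dots,Z_n)$ which is independent of the noise and takes finitely many values. We assume that any $n-1$ of the $Z_i$ are independent, which is no restriction for $n=2$, and that
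\[
\Gamma:=\E[Z_1\otimes\dots\otimes Z_n]\neq0 .
\]
We scale the signal so that $\Gamma$ has Euclidean norm one. For example, $\Gamma=e_1\otimes\dots\otimes e_1$ arises from $Z_i=\pm e_1$ with uniformly distributed signs of product one. We observe $N$ independent copies of
\begin{equation}\label{eq:model}
X_i=\xi_i+\tau_NZ_i,\quad i=1,\dots,n,\qquad \tau_N^n=t/\sqrt N,\quad t\ge0 .
\end{equation}
Let $s_i$ and $K_i$ belong to $F_i$, and put
\[
h(x_1,\dots,x_n):=\langle\Gamma,s_1(x_1)\otimes\dots\otimes s_n(x_n)\rangle,\qquad\K:=K_1\otimes\dots\otimes K_n .
\]
The next result is of a known type, cf.\ \cite{GQR,SHDH}. We prove it in Section \ref{sec:plim}, because the marginals in \eqref{eq:model} vary with $N$.

\begin{theorem}[Local limits]\label{thm:lim}
For each of the three versions, $N\cdot\hN M^2$ converges under \eqref{eq:model} in distribution to
\[
Q_t=\sum_k\mu_k(\zeta_k+th_k)^2 .
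\]
Here the $\mu_k$ are the positive eigenvalues of $\K$, the $h_k$ are the coefficients of $h$ along corresponding orthonormal eigenvectors, and the $\zeta_k$ are independent standard normal variables.
\end{theorem}

Fix $0<\alpha<\beta<1$. The tests reject for large values, with critical values converging in probability to the $(1-\alpha)$-quantile $q$ of $Q_0$. The limiting power $\Prob(Q_t>q)$ increases continuously and strictly from $\alpha$ to $1$. Let $t_*$ be the value of $t$ at which it equals $\beta$. A signal of small amplitude $\tau$ thus requires about $t_*^2\tau^{-2n}$ observations. The \emph{Pitman efficiency} of the transport version is
\[
e(\alpha,\beta):=\frac{t_*^2(\text{original})}{t_*^2(\text{transport})},
\]
and $e_{cop}(\alpha,\beta)$ is defined likewise. The following lemma, proved in Section \ref{sec:pquad}, relates $t_*$ to the spectrum. Its second part is the familiar agreement of limiting Pitman and approximate Bahadur efficiency, cf.\ \cite{Wie}.

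\begin{lemma}\label{lem:quad}
There are constants $0<C_1\le C_2<\infty$, depending only on $\alpha$ and $\beta$, such that
\[
C_1\|\K\|_2\le t_*^2\langle h,\K h\rangle\le C_2\|\K\|_2 .
\]
For a fixed model and fixed $\beta$ we have $t_*^2\langle h,\K h\rangle\sim2\log(1/\alpha)\prod_i\lambda_i$ as $\alpha\to0$.
\end{lemma}

We put $c_{\alpha,\beta}:=C_1/C_2$. For one marginal let $B$ be the symmetric matrix with $v^\top Bv=\langle s_v,Ks_v\rangle$, and let $b:=\tr B$. Then
\begin{equation}\label{eq:tensor}
\langle h,\K h\rangle=\langle\Gamma,(B_1\otimes\dots\otimes B_n)\Gamma\rangle,\qquad\|\K\|_2=\prod_i\|K_i\|_2 .
\end{equation}
From now on $K,\lambda,B,b$ refer to the original version. A tilde marks the transport version and a superscript $cop$ the copula version.

\section{Efficiency in fixed dimensions}\label{sec:fix}

Let $X\sim F\in\F_d$ and $\Delta:=X-X'$. Let $f_\theta$ be the density of $\theta\cdot X$, and put
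\[
R(x):=\E\frac{x-X}{|x-X|},\qquad W:=\E|\Delta|^{-1}.
\]
The function $R$ is the spatial rank function \cite{MO}. The original version is described by the following identities, proved in Section \ref{sec:porig}.

\begin{lemma}\label{lem:orig}
For $v\in\R^d$ we have $Ks_v=v\cdot R$, $\ [v\cdot R]^2\le v^\top Bv$, and
\begin{equation}\label{eq:B}
v^\top Bv=2c_d\,\E_\theta\Big[(\theta\cdot v)^2\int f_\theta^2\Big].
\end{equation}
If $d\ge2$, then $B=\E[(|\Delta|^2I-\Delta\Delta^\top)/|\Delta|^3]$. In particular $B\le WI$ and $b=(d-1)W$.
\end{lemma}

Thus the original test benefits when part of the noise lies close to a line. A componentwise transform can almost remove this benefit, as shown in Section \ref{sec:pcop}.

\begin{theorem}[No efficiency bound for the copula version]\label{thm:cop}
Fix $n$, $0<\alpha<\beta<1$ and dimensions with $d_1\ge2$. The infimum of $e_{cop}(\alpha,\beta)$ over all models is zero.
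\end{theorem}

For the transport transform, the next inequality controls every projection appearing in \eqref{eq:B}. The use of the Monge--Amp\`ere equation follows the transport proofs of Sobolev inequalities \cite{CNV}. Here it is combined with a change of variables on each hyperplane.

\begin{theorem}[Slicing inequality]\label{thm:slice}
Let $F\in\F_d$, let $\nu$ satisfy \eqref{eq:ref}, and let $T=\nabla\varphi$ transport $F$ to $\nu$. Let $H$ be the almost everywhere defined Hessian of $\varphi$. For all unit vectors $\theta$ and $v$,
\begin{equation}\label{eq:slice}
\E\big[\gamma_1(\theta\cdot T(X))\;v^\top H(X)v\big]\ \ge\ p\,(\theta\cdot v)^2\int f_\theta^2 .
\end{equation}
Moreover, for bounded nondecreasing $J\in C^1(\R)$,
\begin{equation}\label{eq:ibp}
\E\big[s_v(X)J(v\cdot T(X))\big]\ \ge\ \E\big[J'(v\cdot T(X))\;v^\top H(X)v\big].
\end{equation}
\end{theorem}

\begin{proof}
We use two facts about Alexandrov Hessians, see \cite[Section 4]{Mc97}. First, $f=\nu(T)\det H$ holds $F$-almost everywhere. Second, for a convex function $g$ on an open convex subset of $\R^k$ and measurable $w\ge0$,
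\begin{equation}\label{eq:area}
\int w(\nabla g)\det\nabla^2g\,dx\le\int_{\R^k}w\,dy .
\end{equation}
Note that $F$ is concentrated on the interior of $\{\varphi<\infty\}$, and that $H$ is $F$-almost everywhere positive definite.

Let $T_\perp$ and $H_\perp$ be the gradient and Hessian of $\varphi$ along the hyperplanes orthogonal to $\theta$. Cramer's rule gives $\det H_\perp=(\theta^\top H^{-1}\theta)\det H$, and Cauchy--Schwarz gives $(\theta\cdot v)^2\le(\theta^\top H^{-1}\theta)(v^\top Hv)$. Since $\gamma$ factorizes, we obtain $F$-almost everywhere
\[
p(\theta\cdot v)^2f\le G_1G_2,\qquad G_1:=\gamma_1(\theta\cdot T)\,v^\top Hv,\quad G_2:=\gamma_{d-1}(T_\perp)\det H_\perp ,
\]
with $G_2=1$ if $d=1$. By \eqref{eq:area}, the integral of $G_2$ over almost every hyperplane $\{\theta\cdot x=y\}$ is at most one. Therefore
\[
p(\theta\cdot v)^2f_\theta(y)^2\le\Big(\int_{\theta\cdot x=y}\sqrt{fG_1}\,\sqrt{G_2}\Big)^2\le\int_{\theta\cdot x=y}fG_1 .
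\]
Integration over $y$ yields \eqref{eq:slice}.

On almost every line parallel to $v$, the density $f$ is absolutely continuous with integrable derivative and vanishes at infinity. The function $G:=J(v\cdot\nabla\varphi)$ is nondecreasing on the part of the line inside $\{\varphi<\infty\}$. Extend it to a bounded nondecreasing function on the whole line. Then
\[
-\int G\,\partial_vf=\int f\,dG\ge\int f\,J'(v\cdot T)\,v^\top Hv .
\]
Integration over the lines yields \eqref{eq:ibp}.
\end{proof}

Equality holds in \eqref{eq:slice} if $f=\nu=\gamma$, $p=1$ and $v=\theta$. We need one more estimate for the original version.

\begin{lemma}\label{lem:scale}
There is a constant $\kappa_d>0$ such that $\lambda\,v^\top Bv\ge\kappa_d$ for all $F\in\F_d$ and all unit vectors $v$.
\end{lemma}

\begin{proof}
Choose $L$ with $\Prob(|\Delta|\le L)=0.9$. The density of $\theta\cdot\Delta$ is bounded by $\int f_\theta^2$, so $\int f_\theta^2\ge0.45/L$. By \eqref{eq:B}, $v^\top Bv\ge0.9\,c_d/(dL)$.

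There is a point $y$ with $\Prob(|X-y|\le L)\ge0.9$. With probability at least $0.09$, we have $|\Delta|>L$ and at least one of $X,X'$ is within distance $L$ of $y$. The map $u(x):=\ee^{-|x|^2}(1,x)\in\R^{d+1}$ is continuous, injective and nowhere zero, and it vanishes at infinity. Hence $|u(x)-u(x')|$ is bounded away from zero on $\{|x|\le1,\ |x-x'|\ge1\}$. So $\sum_j\Var u_j((X-y)/L)$ is at least a positive constant depending only on $d$. By \eqref{eq:dual} this sum is at most $\lambda L^{-1}\sum_j[u_j]^2$. Thus $\lambda/L$ is bounded below, and the claim follows.
\end{proof}

\begin{theorem}[Hodges--Lehmann bound]\label{thm:HL}
For every bounded density $\nu$ with bounded support there is a constant $\kappa(\nu)>0$ with the following property. If $\nu_1,\dots,\nu_n$ are such densities, then for every model and all $0<\alpha<\beta<1$
\[
e(\alpha,\beta)\ \ge\ c_{\alpha,\beta}\prod_{i=1}^n\kappa(\nu_i).
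\]
\end{theorem}

\begin{proof}
Consider one marginal and a unit vector $v$. In \eqref{eq:ibp} choose $J$ equal to the identity on an open interval containing the support of $v\cdot T(X)$. Then use \eqref{eq:slice} with $\gamma_1\le1$, average over $\theta$, and apply \eqref{eq:B}. This gives
\[
\E[s_v(X)\,v\cdot T(X)]\ge\E[v^\top H(X)v]\ge\frac{p}{2c_d}\,v^\top Bv .
\]
On the support of $\nu$ the function $y\mapsto v\cdot y$ agrees with a smooth compactly supported function $u$, and $[u]$ is bounded by a constant depending only on $\nu$. By \eqref{eq:dual} and Lemma \ref{lem:scale} there is therefore $c=c(\nu)>0$ with
\[
v^\top\widetilde Bv\ge c\,(v^\top Bv)^2\ge c\,\kappa_d\,\frac{v^\top Bv}{\lambda}\ge c\,\kappa_d\,\frac{v^\top Bv}{\|K\|_2}.
\]
Since $\|\widetilde K\|_2$ depends only on $\nu$, this is a matrix inequality $\widetilde B/\|\widetilde K\|_2\ge\kappa(\nu)B/\|K\|_2$. Inequalities between positive semidefinite matrices are preserved by tensor products. Now apply \eqref{eq:tensor} and Lemma \ref{lem:quad}.
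\end{proof}

\section{Efficiency uniformly in the dimension}\label{sec:dim}

In this section all dimensions are at least two. Let $a:=c_d/\sqrt\pi$. By \eqref{eq:B}, this is the value of $b$ for the standard normal distribution. We first bound the transport version.

\begin{theorem}[Signal and spectrum of the transport version]\label{thm:trans}
Let $F\in\F_d$ and let $\nu$ satisfy \eqref{eq:ref}. Then
\[
\tilde b\ge\frac{p^2b^2}{a},\qquad\tilde\lambda\le\frac1{2ap},\qquad\|\widetilde K\|_2\le\frac{\sqrt d}{2ap}.
\]
\end{theorem}

\begin{proof}
We have $y/|y|=c_d\E_\theta[\theta\operatorname{sgn}(\theta\cdot y)]$. Hence the spatial rank function of $\gamma$ is $R_\gamma(y)=c_d\E_\theta[\theta(2\Phi(\theta\cdot y)-1)]$. Theorem \ref{thm:slice} with $v=\theta$ and $J=\Phi$ gives
\[
\E[s(X)\cdot R_\gamma(T(X))]=2c_d\E_\theta\E[s_\theta(X)\Phi(\theta\cdot T(X))]\ge2c_d\,p\,\E_\theta\int f_\theta^2=pb .
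\]
Lemma \ref{lem:orig}, applied to $\gamma$, gives $\sum_j[R_{\gamma,j}]^2\le a$. By \eqref{eq:dual} and Cauchy--Schwarz, the left hand side is thus at most $(a\tilde b)^{1/2}$. This proves the first bound. The other two concern only the reference and are proved in Section \ref{sec:pgauss}.
\end{proof}

For the original version the relevant quantity is
\[
r:=\E|R(X)|^2=\E\cos\angle(X'-X,\,X''-X).
\]
The three cosines of a triangle have a sum between $1$ and $3/2$, and the maximum is attained only by equilateral triangles. Hence $1/3\le r\le1/2$.

\begin{theorem}[Random triangles and the spectrum]\label{thm:tri}
Let $F\in\F_d$. Then $\lambda b\ge r$, the sum of the $d$ largest eigenvalues of $K$ is at least $r/W$, and
\begin{equation}\label{eq:tri}
\tfrac12-r\le34\,\lambda W .
\end{equation}
Consequently
\begin{equation}\label{eq:eta}
\|K\|_2\ge\frac{r}{\sqrt d\,W},\qquad 2\lambda b\ge\eta_d:=\max\Big\{\frac23,\ \frac{d-1}{d+33}\Big\}.
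\end{equation}
\end{theorem}

The proof is in Section \ref{sec:ptri}. Theorem \ref{thm:trans} bounds only the trace of $\widetilde B$. The trace suffices for the following models, which we call \emph{balanced}.
\begin{enumerate}
\item[(I)] Each $F_i$ is invariant under a group of orthogonal matrices acting irreducibly on $\R^{d_i}$. The tensor $\Gamma$ is arbitrary. Examples are spherical distributions and distributions with i.i.d.\ symmetric components.
\item[(II)] $n=2$, $F_1=F_2$ is any element of $\F_d$, and $\Gamma$ is a multiple of the identity matrix. Both vectors use the same reference. An example is $Z_1=Z_2$ with a scalar covariance matrix.
\end{enumerate}

\begin{theorem}[Dimension-free bounds and the Chernoff--Savage property]\label{thm:CS}
Let $d_i\ge2$ and $\nu_i=\gamma^{(p_i)}$ with $p_i\in(0,1]$. Let the model be balanced and $0<\alpha<\beta<1$.
\begin{enumerate}
\item In all dimensions, $e(\alpha,\beta)\ge c_{\alpha,\beta}\prod_{i=1}^n(p_i^3/6)$.
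\item In case \textup{(I)},
\[
\lim_{\alpha\to0}e(\alpha,\beta)\ge\prod_{i=1}^np_i^3\,\eta_{d_i}.
\]
In case \textup{(II)} the same holds with an additional factor $(d-1)/d$.
\item Fix $n,\alpha,\beta$. For every sequence of balanced models with $\min_id_i\to\infty$ and $\min_ip_i\to1$,
\[
\liminf e(\alpha,\beta)\ge1 .
\]
If in addition $\limsup r_i<1/2$ for some $i$, then $e(\alpha,\beta)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (I) the transport map commutes with the group, because it is unique and $\nu_i$ is spherical. So the symmetric matrices $B_i$ and $\widetilde B_i$ commute with the group, and by irreducibility they are scalar. In case (II), \eqref{eq:tensor} gives $\langle h,\K h\rangle=\tr(B^2)/d$ and $\langle h,\tK h\rangle=\tr(\widetilde B^2)/d\ge(\tilde b/d)^2$. In both cases, using $B_i\le W_iI$,
\begin{equation}\label{eq:bal}
\langle h,\tK h\rangle\ge\prod_i\frac{\tilde b_i}{d_i},\qquad\langle h,\K h\rangle\le\prod_iW_i .
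\end{equation}
By Theorems \ref{thm:trans} and \ref{thm:tri}, each marginal satisfies
\[
\frac{\tilde b}{d\,\|\widetilde K\|_2}\cdot\frac{\|K\|_2}{W}\ge2rp^3\Big(1-\frac1d\Big)^2\ge\frac{p^3}6,
\qquad
\frac{\tilde b/\tilde\lambda}{b/\lambda}\ge2p^3\lambda b\ge p^3\eta_d .
\]
The first inequality, \eqref{eq:bal} and Lemma \ref{lem:quad} give statement 1. For statement 2 use the second inequality and the second part of Lemma \ref{lem:quad}. Here $\langle h,\K h\rangle=\prod_ib_i/d_i$ in case (I), and $\tr(B^2)\le Wb=b^2/(d-1)$ in case (II). Statement 3 is proved in Section \ref{sec:pCS}.
\end{proof}

\begin{remark}[Sharpness and gain]
For $p_i=1$ and standard normal noise the transport map is the identity, so $e(\alpha,\beta)=1$. Hence the constant in statement 3 is optimal. The efficiency stays bounded only if three independent noise vectors form an asymptotically equilateral triangle. This fails, for example, for spherical Student noise with a fixed number of degrees of freedom greater than one.
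\end{remark}

\begin{remark}[Balance cannot be dropped]
Let $\nu_i=\gamma$, $\Gamma=e_1\otimes\dots\otimes e_1$ and $F_i=N(0,\operatorname{diag}(1,\varepsilon^2,\dots,\varepsilon^2))$. The transport is linear, $\widetilde B_{11}=a/d$ and $\|\widetilde K\|_2\ge a/\sqrt d$. As $\varepsilon\to0$ we have $B_{11}\to1/\sqrt\pi$ by \eqref{eq:B}, and $\|K\|_2\le\tr K\to2/\sqrt\pi$. Thus $\limsup_{\varepsilon\to0}e(\alpha,\beta)\le c_{\alpha,\beta}^{-1}\prod_i(2/\sqrt{d_i})$.
\end{remark}

\section{Summary and outlook}\label{sec:sum}

For the alternatives \eqref{eq:model}, the componentwise transform of a random vector can cost an unbounded factor in sample size. Transport to a truncated normal reference gives an exactly known null distribution and, in given dimensions, costs a bounded factor. In balanced models the worst-case cost vanishes as the dimensions grow and the truncation is removed. The transport version does give up, for $d_i\ge2$, the invariance under increasing transformations of single components.

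Several questions remain open.
\begin{itemize}
\item The constants $\kappa(\nu)$, $c_{\alpha,\beta}$ and $\eta_d$ are not optimized. What are the best constants and the best reference in a given dimension $d\ge2$?
\item How fast may the dimensions grow with $N$ in statement 3 of Theorem \ref{thm:CS}?
\item We treated distance multivariance with the Euclidean distance. Which bounds extend to total multivariance, to other distances, and to dHSIC?
\end{itemize}

\section{Technical details}\label{sec:tech}

\subsection{Proof of Theorem \ref{thm:lim} (Local limits)}\label{sec:plim}

Let $f_{i,N}$ be the density of $X_i$ in \eqref{eq:model}. Until the last step we work under the product of these densities.

\emph{Likelihood ratio.} Let $t>0$. For one marginal put $f^z:=f(\cdot-\tau_Nz)$, so that $f_N=\sum_zw_zf^z$ with $w_z=\Prob(Z=z)>0$. Then
\[
\frac{f^z-f_N}{\tau_N\sqrt{f_N}}=\sum_{z'}w_{z'}\,\frac{\sqrt{f^z}-\sqrt{f^{z'}}}{\tau_N}\cdot\frac{\sqrt{f^z}+\sqrt{f^{z'}}}{\sqrt{f_N}},
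\]
with $0/0:=0$. The first fraction on the right converges in $L^2(dx)$ to $s_{z-z'}\sqrt f/2$. The second is uniformly bounded and tends to $2$ in $F$-measure. As $Z$ is centred, the left hand side converges in $L^2(dx)$ to $s_z\sqrt f$.

Any $n-1$ signals are independent. Expanding $\prod_i(f_{i,N}+(f_i^{Z_i}-f_{i,N}))$ and averaging over the signal therefore shows that one observation has likelihood ratio $1+th^{N}/\sqrt N$, where
\[
h^{N}:=\E_Z\prod_i\frac{f_i^{Z_i}-f_{i,N}}{\tau_Nf_{i,N}} .
\]
This function is centred. By the convergence above, $\E(h^{N}-g)^2\to\|h-g\|^2_{L^2(\otimes F_i)}$ for every bounded continuous $g$. In particular $(h^{N})^2$ is uniformly integrable. By Taylor's formula the log-likelihood ratio of the sample is
\begin{equation}\label{eq:lan}
\frac t{\sqrt N}\sum_kh^{N}(X_1^{(k)},\dots,X_n^{(k)})-\frac{t^2}2\|h\|^2+o_P(1).
\end{equation}

\emph{Transformed samples.} Let $Y_i^{(k)}$ be the points entering the statistic. The pairs $(X_i^{(k)},Y_i^{(k)})$ are exchangeable in $k$, and the arrays for different $i$ are independent. In all three versions $|Y_i^{(1)}|$ is uniformly integrable, and
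\begin{equation}\label{eq:pair}
(X_i^{(1)},Y_i^{(1)})\xrightarrow{d}(\xi_i,T_i(\xi_i)).
\end{equation}
For the original version this is immediate. For the copula version it follows from uniform convergence of the empirical distribution functions. For the transport version, the empirical coupling has cyclically monotone support, and its marginals converge weakly in probability to $F_i$ and $\nu_i$. Cyclical monotonicity is preserved under weak limits, and the limit coupling is unique \cite{Mc95}. So the empirical coupling converges in probability, and taking expectations gives \eqref{eq:pair}.

\emph{Approximation.} For Hilbert space valued arrays $g_i^{(k)}$ with averages $\bar g_i$ put
\[
V(g_1,\dots,g_n):=\frac1{\sqrt N}\sum_k\bigotimes_i(g_i^{(k)}-\bar g_i).
\]
Then $N\cdot\hN M^2=\|V_N\|^2$ with $V_N:=V(\chi(Y_1),\dots,\chi(Y_n))$. For an exchangeable array with $v_i:=\E\|g_i^{(1)}-\bar g_i\|^2$, two different centred entries have expected inner product $-v_i/(N-1)$. For independent arrays this gives
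\begin{equation}\label{eq:multi}
\E\|V\|^2=\Big(1+\frac{(-1)^n}{(N-1)^{n-1}}\Big)\prod_iv_i\le2\prod_i\E\|g_i^{(1)}\|^2 .
\end{equation}
Choose bounded continuous functions $g_i$ with finite-dimensional range and $\E\|\chi(T_i(\xi_i))-g_i(\xi_i)\|^2<\varepsilon^2$. By \eqref{eq:pair}, uniform integrability, multilinearity and \eqref{eq:multi}, the $L^2$-distance between $V_N$ and $V(g_1(X_1),\dots,g_n(X_n))$ is $O(\varepsilon)$ for large $N$.

In the latter sum the averages can be replaced by expectations, with an error $O_P(N^{-1/2})$ because $n\ge2$. What remains is a normalized sum of i.i.d.\ bounded finite-dimensional vectors. Approximate $h^N$ in \eqref{eq:lan} by a bounded continuous function as well, apply the central limit theorem, and let $\varepsilon\to0$. It follows that $V_N$ and \eqref{eq:lan} have a jointly Gaussian limit. The limit $G$ of $V_N$ is centred with covariance operator $\bm A\bm A^*$, where $\bm A:=\bigotimes_iA_i$. Its covariance with the limit of \eqref{eq:lan} is $t\bm Ah$.

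By Le Cam's third lemma \cite[Section 3.10]{VW}, $V_N$ converges under \eqref{eq:model} to $G+t\bm Ah$. For $t=0$ no change of measure is needed. The singular value decomposition of $\bm A$ shows that $\|G+t\bm Ah\|^2$ has the law of $Q_t$. \qed

\subsection{Proof of Lemma \ref{lem:quad}}\label{sec:pquad}

Multiplying $\K$ by a positive constant does not change $t_*$. With $x:=t^2\langle h,\K h\rangle$ we have
\begin{equation}\label{eq:shift}
Q_t-Q_0\sim N\big(x,\,4t^2\|\K h\|^2\big),\qquad t^2\|\K h\|^2\le x\max_k\mu_k .
\end{equation}
Normalize $\|\K\|_2=1$. Then $\E Q_t=\E Q_0+x$ and $\Var Q_t\le2+4x$. Chebyshev's inequality gives $q\le\E Q_0+\sqrt{2/\alpha}$. It also shows that the power exceeds $\beta$ once $x$ exceeds a constant $C_2(\alpha,\beta)$.

The characteristic function of $Q_0$ has modulus $\prod_k(1+4u^2\mu_k^2)^{-1/4}\le(1+4u^2)^{-1/4}$. Esseen's concentration inequality \cite[Chapter III]{Pet} bounds the probability of any interval of length $\varepsilon$ by an absolute constant times $\varepsilon\int_{|u|\le1/\varepsilon}|\E\ee^{\ii uQ_0}|\,du$. This is $O(\sqrt\varepsilon)$, so
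\[
\Prob(Q_t>q)\le\alpha+C\sqrt\varepsilon+(x^2+4x)/\varepsilon^2 .
\]
Choosing first $\varepsilon$ and then $x$ small gives $C_1$.

Finally, $Q_0\ge\mu\zeta^2$ for $\mu:=\max_k\mu_k=\prod_i\lambda_i$ and a standard normal $\zeta$, and $\E\ee^{uQ_0}<\infty$ for $u<1/(2\mu)$. Hence $q\sim2\mu\log(1/\alpha)$ as $\alpha\to0$, and $t_*\to\infty$. Since $Q_t/t^2\to\langle h,\K h\rangle$ in probability, we get $t_*^2\langle h,\K h\rangle\sim q$. \qed

\subsection{Proof of Lemma \ref{lem:orig}}\label{sec:porig}

The function $x\mapsto|y|+|x|-|y-x|$ is bounded and Lipschitz, and $f\in W^{1,1}$. Integration by parts gives
\[
\langle\chi(y),As_v\rangle=v\cdot R(y)+\text{const}.
\]
As $\E R(X)=0$, it follows that $Ks_v=v\cdot R$. Integrating the identity against $m$ gives $[v\cdot R]^2\le\|As_v\|^2=v^\top Bv$.

We have $|y|=c_d\E_\theta\int_\R(1-\cos(u\,\theta\cdot y))\,du/(\pi u^2)$, which is the polar decomposition of $\rho$. Hence \eqref{eq:form} gives
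\[
v^\top Bv=\int(v\cdot\omega)^2|\hat f(\omega)|^2\rho(d\omega)=\frac{c_d}\pi\,\E_\theta\Big[(\theta\cdot v)^2\int_\R|\hat f(u\theta)|^2du\Big].
\]
Plancherel's theorem yields \eqref{eq:B}.

For $d\ge2$ write $v^\top Bv=\E[s_v(X)\,v\cdot\Delta/|\Delta|]$ and condition on $X'$. On lines parallel to $v$ which avoid $X'$, the function $v\cdot\Delta/|\Delta|$ is smooth and bounded. Its derivative in direction $v$ is $(|v|^2|\Delta|^2-(v\cdot\Delta)^2)/|\Delta|^3\ge0$. Integration by parts along these lines gives the formula for $B$. \qed

\subsection{Proof of Theorem \ref{thm:cop} (No efficiency bound for the copula version)}\label{sec:pcop}

Take $\Gamma=e_1\otimes\dots\otimes e_1$ and fix $F_2,\dots,F_n$. By Lemma \ref{lem:quad} and \eqref{eq:tensor} it suffices to find distributions in $\F_d$, $d=d_1$, for which
\begin{equation}\label{eq:ratio}
\frac{B^{cop}_{11}}{B_{11}}\cdot\frac{\|K\|_2}{\|K^{cop}\|_2}
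\end{equation}
is arbitrarily small.

Let $g_0(x):=\prod_j(\pi\cosh x_j)^{-1}$. Let $V_0,\dots,V_d$ be i.i.d.\ with a density supported in $[0,1]$ whose square root is smooth on $\R$. For $L\ge1$ and $0<\varepsilon\le1$ let $g_\varepsilon$ be the density of $(L+V_0+\varepsilon V_j)_{j=1}^d$. Put
\[
f:=(1-w)g_0+wg_\varepsilon,\qquad w:=\ee^{-L}.
\]
Fisher information is convex and translation invariant, so this distribution is in $\F_d$. Below, $c$ and $C$ are positive constants independent of $L$ and $\varepsilon$.

Let $W_\varepsilon<\infty$ be the value of $W$ for $g_\varepsilon$. Since $\E|V_0-V_0'|^{-1}=\infty$, Fatou's lemma gives $W_\varepsilon\to\infty$ as $\varepsilon\to0$. The integrand defining $B$ in Lemma \ref{lem:orig} is positive semidefinite, and the components under $g_\varepsilon$ are exchangeable. Hence
\[
B_{11}\ge w^2W_\varepsilon(d-1)/d .
\]
Moreover $\|K\|_2\le\E|\Delta|\le C$. Applying \eqref{eq:dual} to a smooth compactly supported function equal to $y_1$ on the cube gives $\|K^{cop}\|_2\ge c$.

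All components of $f$ have the same density $f_*$. It satisfies $(2\pi\cosh)^{-1}\le f_*\le C$ on $\R$, and $cw\le f_*\le Cw$ on $[L,L+2]$. Let $T$ be the componentwise transform of $f$. For $g\in\{g_0,g_\varepsilon\}$ let $m_g$ be the image of $\partial_1g\,dx$ under $T$. Then
\[
\|\hat m_g\|^2_{L^2(\rho)}=-\iint|T(x)-T(y)|\,\partial_1g(x)\partial_1g(y)\,dx\,dy
\le\iint\frac{f_*(x_1)f_*(y_1)}{|T(x)-T(y)|}\,g(x)g(y)\,dx\,dy .
\]
To see the inequality, replace $|\cdot|$ by $(|\cdot|^2+\sigma^2)^{1/2}$, whose Hessian is at most $I/|\cdot|$. Integrate by parts in $x_1$ and $y_1$, and let $\sigma\to0$.

For $g_0$ the right hand side is at most $C\,\E|U-U'|^{-1}$ with $U$ uniform on the cube, which is finite as $d\ge2$. On the support of $g_\varepsilon$ we have $|T(x)-T(y)|\ge cw|x-y|$, so for $g_\varepsilon$ it is at most $CwW_\varepsilon$. The triangle inequality in $L^2(\rho)$ gives $B_{11}^{cop}\le C(1+w^3W_\varepsilon)$. Thus \eqref{eq:ratio} is at most $C(w+w^{-2}W_\varepsilon^{-1})$. Let $\varepsilon\to0$ and then $L\to\infty$. \qed

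\subsection{Proof of the spectral bounds in Theorem \ref{thm:trans}}\label{sec:pgauss}

By \eqref{eq:ref}, the variance of any function under $\nu$ is at most $1/p$ times its variance under $\gamma$. The covariance operators of $\chi$ are ordered in the same way, and so are their norms. It therefore suffices to consider $K$ for a standard normal vector $X$, with $p=1$.

Here $\E|\Delta|=c_d\E|\Delta_1|=2a$ and $\E|\Delta|^2=2d$. The number $a$ is the ratio of the values of the gamma function at $(d+1)/2$ and $d/2$. Watson's inequality \cite{Wat} states that $a^2>d/2-1/4$. Hence $x:=a^2/d$ satisfies
\[
x_0:=\frac12-\frac1{4d}<x<\frac12 .
\]
Let $u(y):=\E|y-X|$, so that $\nabla u=R$. Gaussian integration by parts gives $\operatorname{Cov}(u(X),|X|^2)=\E[X\cdot R(X)]=a$. As $\Var|X|^2=2d$, it follows that $\Var u(X)\ge x/2$. Hoeffding's decomposition now yields
\[
\|K\|_2^2=\Var|\Delta|-2\Var u(X)\le2d-(4d+1)x\le\frac12+\frac1{4d}.
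\]
The function $x\mapsto x(2d-(4d+1)x)$ decreases on $[1/4,\infty)$. Therefore $x\|K\|_2^2\le x_0(\frac12+\frac1{4d})<\frac14$, that is, $\|K\|_2\le\sqrt d/(2a)$.

If $\lambda$ has multiplicity at least $d$, this already gives $\lambda\le1/(2a)$. Otherwise its eigenspace is an $O(d)$-invariant space of dimension less than $d$. The irreducible spaces of spherical harmonics of positive degree have dimension at least $d$, so the eigenspace consists of radial functions. These are orthogonal to the coordinate functions $y_j$, which are orthonormal and satisfy $\langle y_j,Ky_j\rangle=a/d$. Thus $\lambda^2+x\le\|K\|_2^2$. This gives $\lambda^2\le1/(2d)<1/(4a^2)$. \qed

\subsection{Proof of Theorem \ref{thm:tri} (Random triangles and the spectrum)}\label{sec:ptri}

Put $g_j:=K^{1/2}s_{e_j}$. These $d$ vectors have Gram matrix $B$, and $r=\sum_j\langle g_j,Kg_j\rangle$ by Lemma \ref{lem:orig}. This gives $r\le\lambda b$. If $P$ is the projection onto their span, then $\sum_jg_j\otimes g_j\le WP$, since $B\le WI$. Hence $r\le W\tr(PK)$, and $\tr(PK)$ is at most the sum of the $d$ largest eigenvalues.

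To prove \eqref{eq:tri} we show that a small $\lambda$ forces the distances from any fixed point to concentrate. On $(0,\infty)$ we use the metric
\[
\delta(\ell,\ell'):=\frac{|\ell-\ell'|}{\ell+\ell'}=\tanh\frac{|\log\ell-\log\ell'|}2 .
\]

\emph{A dimension-free test function.} Let $\vartheta(dz):=dz/(2\sqrt\pi z^{3/2})$ on $(0,\infty)$. Then $|y|=\int(1-\ee^{-z|y|^2})\,\vartheta(dz)$, so $\rho=\int N(0,2zI)\,\vartheta(dz)$. For $x\in\R^d$ and $\sigma>0$ put
\[
u(y):=\frac{\sigma}{\sqrt{|y-x|^2+\sigma^2}}=\int\ee^{-z|y-x|^2}\,2\sigma z\ee^{-z\sigma^2}\,\vartheta(dz).
\]
We have $|\int\ee^{-z|y-x|^2}m(dy)|^2\le\int|\hat m|^2\,dN(0,2zI)$. Cauchy--Schwarz in $z$ therefore gives
\begin{equation}\label{eq:unorm}
[u]^2\le\int4\sigma^2z^2\ee^{-2z\sigma^2}\,\vartheta(dz)=\frac1{2\sqrt2\,\sigma}.
\end{equation}

\emph{Concentration of distances.} Fix $x$ and put $\ell:=|X-x|$. There is a unique $\sigma=\sigma(x)$ with $\E u(X)=1/2$. Let $\ell_0:=\sqrt3\,\sigma$. Since $1/\ell=u/(\sigma\sqrt{1-u^2})$ is a convex function of $u=u(X)$, Jensen's inequality gives $\E[1/\ell]\ge1/\ell_0$.

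With $z=\ell/\ell_0$ we have $u(X)=(1+3z^2)^{-1/2}$. This is at least $1/(1+z)$ for $z\le1$, and at most $1/(1+z)$ for $z\ge1$. Hence $|u(X)-\frac12|\ge\frac12\delta(\ell,\ell_0)$. By \eqref{eq:dual} and \eqref{eq:unorm},
\[
\E\,\delta(\ell,\ell_0)^2\le\frac{\sqrt2\,\lambda}{\sigma}=\frac{\sqrt6\,\lambda}{\ell_0}\le\sqrt6\,\lambda\,\E|X-x|^{-1}.
\]
Let $\ell_1,\ell_2,\ell_3$ be the sides of the triangle $X,X',X''$. Condition on the vertex common to two sides and use the triangle inequality for $\delta$. We obtain
\begin{equation}\label{eq:sides}
\E\,\delta(\ell_j,\ell_k)^2\le4\sqrt6\,\lambda W .
\end{equation}

\emph{From sides to angles.} Let $S\in[1,3/2]$ be the sum of the three cosines, so that $\E S=3r$. With sums over cyclic permutations of the indices, we claim that
\begin{equation}\label{eq:cos}
\frac32-S=\sum\frac{(\ell_2+\ell_3-\ell_1)(\ell_2-\ell_3)^2}{4\ell_1\ell_2\ell_3}\le\frac{27}8\sum\delta(\ell_2,\ell_3)^2 .
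\end{equation}
The identity follows from the law of cosines. If all ratios of sides are at most $2$, the inequality follows from $(\ell_2+\ell_3-\ell_1)/\ell_1\le3$ and $(\ell_2+\ell_3)^2/(\ell_2\ell_3)\le9/2$. Otherwise one value of $\delta$ exceeds $1/3$, and so does the sum of the other two. Then $\sum\delta^2\ge1/6$, while the left hand side is at most $1/2$. This proves \eqref{eq:cos}.

Taking expectations and using \eqref{eq:sides} gives $\frac12-r\le\frac{27}2\sqrt6\,\lambda W\le34\,\lambda W$, which is \eqref{eq:tri}.

The first bound in \eqref{eq:eta} follows from Cauchy--Schwarz applied to the $d$ largest eigenvalues. For the second, $\lambda b\ge r\ge1/3$. Also $(d-1)\lambda W=\lambda b\ge\frac12-34\lambda W$, so $2\lambda W\ge1/(d+33)$. \qed

\subsection{Proof of statement 3 of Theorem \ref{thm:CS} (Chernoff--Savage property)}\label{sec:pCS}

Put
\[
D:=\prod_id_i,\qquad M:=\prod_i2\sqrt{d_i}\,W_i^2,\qquad x_*:=\sqrt2\,\big(\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\big).
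\]
It suffices to show that $\limsup\tilde t_*^{\,2}M\le x_*\le\liminf t_*^2M$. In both parts we may pass to subsequences, and we may rescale the operators.

\emph{The transport version.} Multiply $\tK$ by $\prod_i2a_ip_i/\sqrt{d_i}$. By Theorem \ref{thm:trans} the rescaled operator has Hilbert--Schmidt norm at most $1$ and largest eigenvalue at most $D^{-1/2}$. By \eqref{eq:bal} it satisfies
\[
\langle h,\tK h\rangle\ge\prod_i\frac{2p_i^3b_i^2}{d_i^{3/2}}=(1-o(1))M .
\]
By Lyapunov's theorem, $Q_0-\E Q_0$ converges along a subsequence to $N(0,2\sigma^2)$ with $0\le\sigma\le1$. Fix $x>x_*$ and choose $t$ with $t^2\langle h,\tK h\rangle=x$. By \eqref{eq:shift}, $Q_t-Q_0\to x$ in probability. So the power tends to $\Phi(\Phi^{-1}(\alpha)+x/(\sqrt2\sigma))>\beta$, read as $1$ if $\sigma=0$. Hence $\limsup\tilde t_*^{\,2}M\le x_*$.

\emph{The original version.} Let $\K':=\bigotimes_i(2\sqrt{d_i}\,W_iK_i)$, with eigenvalues $\mu_1\ge\mu_2\ge\dots$. By \eqref{eq:bal}, $\langle h,\K'h\rangle\le M$. By Theorem \ref{thm:tri}, the $i$th factor has Hilbert--Schmidt norm at least
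\begin{equation}\label{eq:factor}
\max\Big\{\frac23,\ 2\sqrt{d_i}\,\lambda_iW_i\Big\}\ge\max\Big\{\frac23,\ \frac{\sqrt{d_i}\,(1-2r_i)}{34}\Big\}.
\end{equation}
If $\|\K'\|_2\to\infty$, then $t_*^2M\to\infty$ by Lemma \ref{lem:quad}. By \eqref{eq:factor} this happens whenever $\limsup r_i<1/2$ for some $i$, which proves the last assertion of the theorem.

We may now assume $\|\K'\|_2\le C$. Then \eqref{eq:factor} gives $\lambda_iW_i\to0$ and $r_i\to1/2$ for every $i$. Suppose, for a contradiction, that $t_*^2M\to x<x_*$ along a subsequence.

We first show that the alternative acts as a deterministic shift. Let $\Sigma_i:=\E[R_i(\xi_i)R_i(\xi_i)^\top]$. By Lemma \ref{lem:orig}, $\tr\Sigma_i=r_i$, $\ \Sigma_i\le\lambda_iB_i\le\lambda_iW_iI$, and
\[
\|\K'h\|^2=M\cdot2^n\sqrt D\,\langle\Gamma,(\Sigma_1\otimes\dots\otimes\Sigma_n)\Gamma\rangle .
\]
In case (I) each $\Sigma_i$ is scalar, so the factor after $M$ is at most $D^{-1/2}$. In case (II) it equals $4\tr(\Sigma_1^2)\le2\lambda_1W_1$. In both cases it tends to zero. By \eqref{eq:shift},
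\begin{equation}\label{eq:drift}
Q_{t_*}\le Q_0+x+o_P(1).
\end{equation}

Next we show that $Q_0$ contains an asymptotically normal summand. By Theorem \ref{thm:tri},
\[
\sum_{k\le D}\mu_k\ge\prod_i2\sqrt{d_i}\,r_i=(1-o(1))\sqrt D .
\]
The eigenvalues exceeding $D^{-1/4}$ have sum at most $C^2D^{1/4}$. Hence the eigenvalues indexed by $\mathcal I:=\{k\le D:\mu_k\le D^{-1/4}\}$ still have sum at least $(1-o(1))\sqrt D$. By Cauchy--Schwarz,
\[
\sigma^2:=\sum_{k\in\mathcal I}\mu_k^2\ge1-o(1).
\]
By the Berry--Esseen theorem, the Kolmogorov distance between $\sum_{k\in\mathcal I}\mu_k(\zeta_k^2-1)$ and $N(0,2\sigma^2)$ tends to zero. Let $Y$ be the remaining, independent part of $Q_0$. Then, uniformly in $y$,
\[
\Prob(Q_0>y)=\Prob(\sqrt2\,\sigma\zeta+Y>y)+o(1),
\]
where $\zeta$ is standard normal and independent of $Y$.

The event $\{\sqrt2\sigma\zeta+Y>q\}$ defines a randomized test of size $\alpha+o(1)$ for the mean of $\zeta$. Choose $x'\in(x,x_*)$. By \eqref{eq:drift} and the Neyman--Pearson lemma,
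\[
\beta=\Prob(Q_{t_*}>q)\le\Prob(\sqrt2\sigma\zeta+x'+Y>q)+o(1)\le\Phi\big(\Phi^{-1}(\alpha)+x'/\sqrt2\big)+o(1).
\]
The limit of the right hand side is less than $\beta$, a contradiction. Hence $\liminf t_*^2M\ge x_*$. \qed

\end{document}
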